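# Horn Revision in Polynomial Time: O(me) Queries Suffice and Are Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many questions does it take to repair a Horn sentence, if the questions must be computed efficiently? Suppose that an unknown target is obtained from a given Horn sentence with $m$ clauses by $e$ deletions. We may ask membership queries, and equivalence queries whose hypotheses are Horn sentences. Goldsmith and Sloan gave the bound $O(m^3e)$ for this problem. We give a deterministic polynomial-time algorithm that makes $O(me)$ queries. We also show that neither exponent can be lowered if one-way functions exist. For every $\varepsilon>0$, and every $e$ between a constant and $m$, any deterministic polynomial-time algorithm with Horn hypotheses needs more than $e\,m^{1-\varepsilon}$ queries.

## 1. INTRODUCTION

Suppose that your neighbors leave you their dog, together with a long list of rules describing its habits. One of them reads

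*Thunder* AND *Night* AND *Alone* → *HidesUnderBed*.

After a stormy afternoon or two, you suspect that *Night* does not belong in this rule. But perhaps the rule is right, and the dog went under the bed because some other faulty rule set off a chain of correct ones. You may telephone your neighbors with questions, but you would like to keep the calls few.

This is an instance of *theory revision with queries* [17]. Goldsmith and Sloan [6] studied it for Horn sentences in the deletions-only model. They gave the bound $O(m^3e)$ for a sentence with $m$ clauses that needs $e$ revisions, and suggested that the exponent of $m$ might be reduced.

We determine that exponent for polynomial-time algorithms with Horn hypotheses. First, we show that $O(me)$ queries suffice, for all $m$ and $e\ge1$ and any number of variables (Theorem 6). Second, assuming one-way functions, we show that more than $e\,m^{1-\varepsilon}$ queries are needed whenever $e_0(\varepsilon)\le e\le m$ (Theorem 11).

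### 1.1 More details about the model

We use membership and equivalence queries [1]. As in [6], a hypothesis is a Horn sentence over the given variables, but it need not be a revision of the initial sentence. A run ends when an equivalence query is answered "Correct." *Polynomial time* means total time polynomial in $m$ and the number $n$ of variables.

The definition in [6] also asks that the final answer be written as a revision of the initial sentence. Once an equivalent Horn sentence is known, exhaustive search finds such a revision with no further queries. Our query bound therefore holds under that convention too. Our time bound does not include this rewriting, and our lower bound does not require it.

### 1.2 Related work

The closest work is [6] and its journal version with Szörényi and Turán [8], which gives the bound $O(m^3e+m^4)$. When additions are allowed as well, revision algorithms are known for two subclasses of Horn sentences [7] and for monotone DNF [9].

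Sloan and Turán [17] gave an $\Omega(m)$ lower bound for a single revision. An information-theoretic bound of that kind must restrict the hypotheses further than we do. As we recall in Section 4, arbitrary Horn hypotheses and unlimited time allow $O(e\log(mn))$ queries. Our lower bound is computational, and it also captures the factor $e$.

We borrow several ideas. Intersecting negative examples, and pruning heads with positive ones, comes from Angluin, Frazier and Pitt [2]. Intersecting examples with the initial bodies, and trying only the initial heads, comes from [6]. Our sifting procedure resembles the classification trees of Kearns and Vazirani [13].

Angluin and Kharitonov [3] used digital signatures to limit the power of queries. Umans [18] used dispersers to encode strings as small sets in monotone problems. Marx [15] took conjunctions over a family of hash functions inside monotone circuits. Hashing by residues modulo primes is as in Karp and Rabin [12].

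### 1.3 Unrelated work

*Belief revision* for Horn theories (e.g., [4]) asks which postulates should govern the addition of a given sentence to a theory. It involves no hidden target and no queries.

## 2. DEFINITIONS AND NOTATION

Let $V$ be the set of variables. An *instance* is the set of variables that it makes true. A Horn clause is written $B\to a$, with *body* $B\subseteq V$ and *head* $a\in V\cup\{\mathbf F\}$. An instance $x$ *covers* the clause if $B\subseteq x$, and *falsifies* it if in addition $a\notin x$. No instance contains $\mathbf F$. The symbol $\subset$ denotes strict inclusion.

The initial sentence $\varphi_0$ has clauses $C_i=(B_i\to a_i)$ for $i\in[m]$. A *deletion* removes a clause, removes one variable from a body, or changes a head to $\mathbf F$. The *revision distance* is the least number of deletions that turn $\varphi_0$ into a sentence for the target.

Fix such a sentence, obtained by $e$ deletions. Each clause $C_i$ that is not removed becomes $C_i^*=(B_i^*\to a_i^*)$, where $B_i^*\subseteq B_i$ and $a_i^*\in\{a_i,\mathbf F\}$. Thus $C_i^*$ implies $C_i$. Call $i$ *changed* if $C_i$ is not removed and $C_i^*\ne C_i$, and in that case put $d_i=|B_i\setminus B_i^*|$. If $k$ is the number of changed indices, then
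$$k\le\min(m,e),\qquad \sum_i d_i\le e.$$
Every target head lies in $H=\{a_1,\dots,a_m,\mathbf F\}$.

An instance is *positive* if it satisfies the target, and *negative* otherwise. The query $\mathrm{MQ}(x)$ returns 1 or 0 accordingly. The query $\mathrm{EQ}(h)$ returns either "Correct" or an instance on which $h$ and the target differ.

Let $\mathrm{Cov}(x)$ and $\mathrm{Fal}(x)$ be the sets of indices of the target clauses that $x$ covers and falsifies, respectively. Directly from the definitions,
$$\mathrm{Fal}(x\cap y)=\mathrm{Cov}(x)\cap\mathrm{Cov}(y)\cap\bigl(\mathrm{Fal}(x)\cup\mathrm{Fal}(y)\bigr).\tag{1}$$
In particular, positive instances are closed under intersection, and
$$\mathrm{Fal}(x\cap p)=\mathrm{Fal}(x)\cap\mathrm{Cov}(p)\quad\text{for positive }p.\tag{2}$$

## 3. REVISING HORN SENTENCES

We present Algorithm REVISE, which does not need to know $e$. The difficulty it addresses is visible in (1). When a stored negative example is intersected with a new one, it may stop falsifying one target clause and start falsifying another. The work done on the first clause is then lost, and this can happen to the same clause many times.

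We therefore keep the old examples, in trees. Each *node* $u$ stores three things:

- a negative instance $x_u$;
- a set $I_u\subseteq[m]$ of indices of clauses that $x_u$ might falsify;
- a set $P_u\supseteq x_u$, which is either a positive instance or $\top=V\cup\{\mathbf F\}$.

We also keep a list $p_1,\dots,p_s$ of positive instances, called *separators*. The *class* of a changed index $i$ is the vector in $\{0,1\}^s$ whose $j$th bit is 1 exactly when $i\in\mathrm{Cov}(p_j)$. Each node is assigned a class as well, and the nodes of one class form an ordered tree under a dummy root $r$ with $x_r=V$. Roots are created as needed, and count neither as nodes nor as leaves. A node $u$ is *left of* $v$ if they are in the same tree, neither is an ancestor of the other, and $u$ comes first in the left-to-right order.

Finally, $K$ is the set of initial clauses that no positive counterexample has falsified. The hypothesis is always
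$$h=K\ \wedge\bigwedge_{\text{leaves }u}\ \bigwedge_{i\in I_u}\ \bigwedge_{a\in H\cap P_u}\bigl(x_u\cap B_i\to a\bigr).\tag{3}$$

**Algorithm 1** REVISE. Revises the Horn sentence $\varphi_0$.

```
 1: K = all clauses of φ0; there are no nodes and no separators
 2: while (y = EQ(h)) ≠ "Correct" do
 3:   if h(y) = 0 then {y is positive}
 4:     if y falsifies a clause of K then
 5:       remove all such clauses from K
 6:     else
 7:       choose a clause (x_u ∩ B_i → a) of (3) that y falsifies
 8:       if MQ(x_u ∩ y) = 1 then remove i from I_u
 9:       else x_u = x_u ∩ y and P_u = P_u ∩ y
10:   else {y is negative}
11:     (z, σ) = SIFT(y)
12:     u = FINDPARENT(z, σ)
13:     if u is a leaf and H ∩ P_u ⊆ y then SPLIT(P_u)
14:     else give u a new rightmost child v, with
            x_v = z ∩ x_u, I_v = [m], P_v = ⊤
```

To *sift* a negative instance $z$ through a positive instance $p$, we ask $\mathrm{MQ}(z\cap p)$. If the answer is 0, we replace $z$ by $z\cap p$ and record the bit 1. Otherwise we leave $z$ alone and record the bit 0. The procedure SIFT$(y)$ sifts a copy of $y$ through $p_1,\dots,p_s$ in turn. It returns the resulting instance $z$ and the vector $\sigma$ of recorded bits.

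The procedure SPLIT$(p)$ appends $p$ to the list of separators. For every node $u$, it sifts $x_u$ through $p$ and appends the recorded bit to the class of $u$. Each tree thus divides into at most two trees. A node's new parent is its nearest ancestor with the same new bit, or the root if there is none. The left-to-right order is preserved.

The last procedure decides where a new example belongs. It tries to cross each unbranched path with a single query.

**Algorithm 2** FINDPARENT$(z,\sigma)$.

```
1: u = the root of class σ
2: while u has a child c with MQ(z ∩ x_c) = 0 do
     {test the children from left to right, and take the first such c}
3:   let c = c_0, c_1, ..., c_l be the longest downward path
       in which each c_(j+1) is the only child of c_j
4:   if MQ(z ∩ x_(c_l)) = 0 then u = c_l
5:   else return c_(j-1), for the least j with MQ(z ∩ x_(c_j)) = 1
6: return u
```

REVISE stops only when its hypothesis is correct, so it remains to bound the number of queries.

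**PROPOSITION 1.** *After Lines 11 and 12 of* REVISE, *the following hold.*

*(a) We have $z\subseteq y$ and $\emptyset\neq\mathrm{Fal}(z)\subseteq\mathrm{Fal}(y)$. Every index in $\mathrm{Fal}(z)$ is changed and has class $\sigma$.*

*(b) The instance $z\cap x_u$ is negative. The instance $z\cap x_c$ is positive whenever $c$ is a child of $u$, a left sibling of $u$, or a left sibling of an ancestor of $u$.*

PROOF. A clause that is neither removed nor changed never leaves $K$. Since $y$ satisfies $K$, every index in $\mathrm{Fal}(y)$ is changed. By (2), a sifting step that records 1 keeps exactly the falsified clauses that the separator covers. A step records 0 only if the separator covers none of them. This proves (a).

Part (b) restates the answers received by FINDPARENT, since the nodes $c_1,\dots,c_l$ have no siblings. □

**LEMMA 2.** *The following invariants hold.*

1. *For every node $u$, we have $\emptyset\ne\mathrm{Fal}(x_u)\subseteq I_u$, and every index in $\mathrm{Fal}(x_u)$ is changed and has the class of $u$. Also $x_u\subseteq P_u$, and $P_u$ is positive or $\top$.*
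2. *If $v$ is a descendant of $u$, then $x_v\subseteq x_u$.*
3. *If $u$ is left of $v$, then $\mathrm{Cov}(x_u)\cap\mathrm{Fal}(x_v)=\emptyset$.*

*Moreover, $x_u$ and $\mathrm{Fal}(x_u)$ never grow after $u$ is created.*

PROOF. Consider Line 8 of REVISE. If $i\in\mathrm{Fal}(x_u)$, then $B_i^*\subseteq x_u\cap B_i\subseteq y$, so $x_u\cap y$ is negative. Hence no such $i$ is removed from $I_u$.

Line 9 and SPLIT intersect stored instances with a positive instance, and only when the result is negative. By (2), the sets $\mathrm{Fal}$ can only shrink, as can the sets $\mathrm{Cov}$. The new class bit in SPLIT is correct by the argument for Proposition 1(a). Thus Invariants 1 and 3 are preserved. Invariant 2 survives Line 9 because $u$ is a leaf. It survives SPLIT because, in each new tree, either all the instances were intersected with $p$ or none were.

Now consider the node $v$ created in Line 14. If $u$ is a root, then $x_v=z$. Otherwise, (1) gives
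$$\mathrm{Fal}(x_v)\subseteq\mathrm{Fal}(z)\cup\mathrm{Fal}(x_u).$$
In both cases Invariants 1 and 2 follow, using Proposition 1.

If $v$ is left of a node, then so is $u$. Since $x_v\subseteq x_u$, Invariant 3 holds for that pair.

A node left of $v$ is equal to, or descends from, one of the nodes $c$ in Proposition 1(b). By Invariant 2, it suffices to show that there is no $i\in\mathrm{Cov}(x_c)\cap\mathrm{Fal}(x_v)$. Suppose there is. If $c$ is an older child of $u$, then $z\cap x_c=x_v\cap x_c$ falsifies $C_i^*$. Otherwise $c$ is left of $u$, so $i\notin\mathrm{Fal}(x_u)$ by Invariant 3. Then $i\in\mathrm{Fal}(z)$, and again $z\cap x_c$ falsifies $C_i^*$. Both cases contradict Proposition 1(b). □

Call an execution of Line 14 an *extension* if $u$ was a leaf, and a *branching* otherwise.

**LEMMA 3.** *There are never more than $k$ leaves in all the trees together, and there are at most $k$ branchings.*

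PROOF. Distinct leaves falsify disjoint nonempty sets of changed clauses. This follows from Invariant 1 for leaves of different trees, and from Invariant 3 for leaves of the same tree. A branching increases the number of leaves. No step decreases it, since a leaf remains a leaf under SPLIT. □

**LEMMA 4.** SPLIT *is called at most $k$ times, and always with a positive instance.*

PROOF. Consider a call in Line 13. Since $\mathbf F\notin y$, we have $P_u\ne\top$, so $P_u$ is positive.

Choose $i\in\mathrm{Fal}(x_u)$ and $i'\in\mathrm{Fal}(z)\subseteq\mathrm{Fal}(y)$. Both are changed and have class $\sigma$. The instance $P_u$ covers $C_i^*$. If it also covered $C_{i'}^*$, then, being positive, it would contain $a_{i'}^*$. That would give $a_{i'}^*\in H\cap P_u\subseteq y$, although $y$ falsifies $C_{i'}^*$.

So the new separator puts $i$ and $i'$ in different classes. Each call therefore strictly refines a partition of the $k$ changed indices. □

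The next lemma shows that progress on a clause is never lost. We assign a clause to each node only in hindsight.

**LEMMA 5.** *At most $3e$ nodes are created.*

PROOF. Stop the run after any number of iterations, and label each node $v$ with an index that is then in $\mathrm{Fal}(x_v)$. By Lemma 2, that index was in $\mathrm{Fal}(x_v)$ throughout the life of $v$. Write $x_v^0$ for the value of $x_v$ at creation.

Let $v$ be created by an extension of the leaf $u$, using the counterexample $y$. Let $w$ be an older node with the same label $i$. We claim that
$$x_v^0\cap B_i\ \subset\ x_w^0\cap B_i.\tag{4}$$

Consider the moment when $v$ is created. Both $x_v$ and $x_w$ falsify $C_i^*$. By Invariant 1 the two nodes lie in the same tree, and by Invariant 3 neither is left of the other. Hence $w$ is $u$ or an ancestor of $u$, and
$$x_v^0\subseteq x_u\subseteq x_w\subseteq x_w^0.$$
It follows that $x_u$ contains $B_i^*$ and omits $a_i^*$. Thus $i\in\mathrm{Fal}(x_u)\subseteq I_u$.

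The counterexample $y$ satisfied (3). If $x_u\cap B_i\subseteq y$, then $H\cap P_u\subseteq y$, and Line 13 would have called SPLIT. So some variable of $x_u\cap B_i$ is missing from $y$, and hence from $x_v^0$. This proves (4).

Both sides of (4) lie between $B_i^*$ and $B_i$. Therefore at most $d_i+1$ nodes with label $i$ are created by extensions. Counting branchings too, the number of nodes is at most $k+\sum_i(d_i+1)\le3e$. □

**THEOREM 6.** *Algorithm* REVISE *revises any Horn sentence with $m$ clauses at revision distance $e\ge1$ using $O(me)$ queries. It is deterministic, it runs in polynomial time, and all its hypotheses are Horn sentences.*

PROOF. A positive instance can falsify $C_i$ only if that clause was removed in the target. So Line 5 of REVISE is executed at most $e$ times.

Every other positive counterexample costs one membership query and decreases $|I_u|+|H\cap P_u|$ for some node $u$. Indeed, Line 8 removes $i$ and Line 9 removes $a$. This quantity starts at no more than $2m+1$ and never increases. By Lemma 5, positive counterexamples account for $O(me)$ queries.

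Every negative counterexample creates a node or a separator, so there are at most $3e+k$ of them. Each call to SIFT makes at most $k$ queries. All calls to SPLIT together make at most $3ek$ queries.

In Line 2, FINDPARENT tests only children of the root and children of nodes with at least two children. A tree with at most $k$ leaves has at most $2k$ such children. So Lines 2 and 4 make at most $4k$ queries per call. Line 5 of FINDPARENT makes at most $3e$ queries. It returns a node that is not a leaf and thus causes a branching, so it is executed at most $k$ times in the whole run.

The total is $O(me+ke)=O(me)$. Each hypothesis has at most $m+km(m+1)$ clauses, and $e=O(mn)$, so the running time is polynomial. □

## 4. A NEARLY MATCHING LOWER BOUND

We first recall why running time must enter the argument. The following is an instance of the standard method of [10, 11]. Given $e$, there are $(mn)^{O(e)}$ candidate targets. If some instance receives each label from at least a third of the remaining candidates, ask a membership query on it. Otherwise the majority vote is closed under intersection, so it is expressed by a Horn sentence, which we submit as a hypothesis. This takes $O(e\log(mn))$ queries, but gives no polynomial bound on the time.

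We construct an initial sentence whose informative models are hard to find. Each of them encodes a digital signature, and an equivalence query gives away at most one signature. The main task is to let the sentence check signatures using barely more clauses than there are signatures to give away for a single revision.

We use two published results.

**Signatures** ([16] and [5, Section 6.5.2]). Suppose that there are one-way functions secure against polynomial-size circuits. Then there is a polynomial-time signature scheme, with deterministic verification that accepts all honestly produced signatures, that is *strongly unforgeable*. That is, a polynomial-size circuit with the verification key and a signing oracle has only negligible probability of producing a valid message–signature pair that the oracle did not supply.

**The Loomis–Whitney inequality** [14]. A *line* in $[q]^c$ is a set of $q$ points obtained by varying one coordinate. If $Y\subseteq[q]^c$ meets $n_b$ lines in direction $b$, then $|Y|^{c-1}\le n_1\cdots n_c$.

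### Monotone decoding

For a bit string $u$, let $\widehat u$ list each bit of $u$ together with its negation. By De Morgan's laws, any circuit on $u$ can be simulated by a monotone circuit on $\widehat u$ of proportional size. Call $X\subseteq[q]$ *light* if $|X|\le q/2$.

**LEMMA 7.** *Let $q$ be a power of 2, and let $3\le N\le q$. There is a map $E$ from $\{0,1\}^N$ to subsets of $[q]$ of size at most $N(N+3)$ with the following properties, where $\mathrm{List}(X)=\{w:E(w)\subseteq X\}$.*

*(a) Circuits of size $q^{O(1)}$ compute $E$, and compute $\mathrm{List}(X)$ for light $X$.*

*(b) Let $R(w,j)$ be a predicate with a circuit of size $s$. There is a monotone circuit $D_R$ of size $s\,q^{O(1)}$ whose inputs are the characteristic vector of $X$ and $\widehat j$. It outputs 1 if $R(w,j)$ holds for some $w\in\mathrm{List}(X)$. For light $X$, it outputs 1 only in that case.*

*All the exponents are absolute constants.*

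PROOF. Assign to each nonempty string $u$ of length at most $N$ a tuple $\Gamma(u)$ of $N+3$ elements of $[q]$. Choose all these elements uniformly and $q(N+3)$-wise independently. To do so, evaluate a random polynomial of degree less than $q(N+3)$ at distinct points of a binary field of size $2^{O(N+\log q)}$, and keep $\log_2q$ bits of each value. Then $\Gamma$ has a circuit of size $q^{O(1)}$.

The probability that some light set contains $\Gamma(u)$ for $q$ distinct strings $u$ is at most
$$2^q\cdot2^{(N+1)q}\cdot2^{-(N+3)q}<1.$$
Fix a $\Gamma$ for which this does not happen. Let $E(w)$ be the union of $\Gamma(u)$ over the nonempty prefixes $u$ of $w$.

Given $X$, call $u$ *live* if $\Gamma(u')\subseteq X$ for all nonempty prefixes $u'$ of $u$. The live strings of length $N$ form $\mathrm{List}(X)$. A light $X$ has fewer than $q$ nonempty live strings, and they can be found by extending one bit at a time. This proves (a).

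For (b), read strings as binary numbers and fix a prime $\pi$. For every length $l\le N$ and residue $\rho$ modulo $\pi$, we build a gate $A_{l,\rho}$ and a vector $W_{l,\rho}$ of $2l$ gates. Initially $A_{0,0}=1$, and $A_{0,\rho}=0$ for $\rho\neq0$.

For $\beta\in\{0,1\}$, let $\mathrm{Test}_{l,\beta}$ be a monotone circuit that, on input $(\widehat u,X)$ with $|u|=l$, decides whether $\Gamma(u\beta)\subseteq X$. Such a circuit is given by
$$\bigwedge_{b\le N+3}\ \bigvee_{x\in[q]}\bigl([\Gamma(u\beta)_b=x]\wedge[x\in X]\bigr).$$
Define
$$J_{l,\rho,\beta}=A_{l,\rho}\wedge\mathrm{Test}_{l,\beta}(W_{l,\rho},X),$$
$$A_{l+1,\rho'}=\bigvee J_{l,\rho,\beta},\qquad W_{l+1,\rho'}=\bigvee\bigl(J_{l,\rho,\beta}\wedge(W_{l,\rho},\widehat\beta)\bigr).$$
Both disjunctions range over the pairs with $2\rho+\beta\equiv\rho'\pmod\pi$, and the second is taken coordinatewise. Two statements follow by induction on $l$.

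(i) For any $X$, if $u$ is live and has length $l$ and residue $\rho$, then $A_{l,\rho}=1$ and $W_{l,\rho}\ge\widehat u$. The inductive step uses the monotonicity of $\mathrm{Test}$.

(ii) Suppose that live strings of equal length always have distinct residues. If $A_{l,\rho}=1$, then $W_{l,\rho}=\widehat u$ for a live $u$ of length $l$ and residue $\rho$. For the inductive step, a gate $J_{l,\rho,\beta}$ equal to 1 corresponds to a live string $u\beta$, so at most one such gate feeds each $\rho'$.

Let $\widehat R$ be the monotone simulation of $R$, and put
$$D_\pi=\bigvee_\rho\bigl(A_{N,\rho}\wedge\widehat R(W_{N,\rho},\widehat j)\bigr).$$
Let $D_R$ be the conjunction of $D_\pi$ over the first $Nq^2$ primes. It has size $s\,q^{O(1)}$. By (i), it outputs 1 whenever some $w\in\mathrm{List}(X)$ satisfies $R(w,j)$.

If $X$ is light, there are fewer than $q^2$ pairs of distinct live strings of equal length. The difference of each pair has fewer than $N$ prime factors. So (ii) applies to at least one of the primes, which gives the converse. □

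### The initial sentence

Fix an integer $c\ge3$. Throughout, $q$ is a power of 2 that is sufficiently large in terms of $c$ and the signature scheme. Put
$$\Omega=[q]^c,\qquad M=q^c,\qquad\delta=4^{-c}.$$
Call $X\subseteq\Omega$ *dense* if $|X|\ge\delta M$, and *sparse* otherwise. Fix $t$ with $1\le t\le M$. The elements of $[t]$ are called *contexts*.

A *token* is a message $(j,\tau)\in[t]\times\Omega$ together with a valid signature on it. Its context is $j$. Take the security parameter to be $\kappa=\lfloor q^\gamma\rfloor$. Here $\gamma>0$ is a constant so small that tokens can be written uniquely as strings of a fixed length $N\le q^{1/(3c)}$, and can be verified by a circuit of size at most $q$. Fix a verification key.

With $E$ as in Lemma 7, the *box* of a token $w$ with message $(j,\tau)$ is
$$S(w)=\prod_{b=1}^c\bigl(E(w)\cup\{\tau_b\}\bigr).$$
It contains $\tau$, and it has at most $(N(N+3)+1)^c\le q$ points.

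We also fix sets $T_1,\dots,T_{qM}\subseteq\Omega$, each of size at most $\ell=\lceil\delta^{-1}\ln(8qM)\rceil$, with two properties.

- (T1) Every dense set is disjoint from fewer than $M$ of the $T_r$.
- (T2) Every set of size at most $2M/q$ meets at most half of the $T_r$.

Such sets exist. If each consists of $\ell$ independent uniform points, then (T1) fails with probability at most $2^M(qM)^M(1-\delta)^{\ell M}\le4^{-M}$. Since $2\ell/q\le1/64$, property (T2) fails with probability at most $2^M2^{qM}64^{-qM/2}<1/2$.

The sentence has variables $s_j$ for $j\in[t]$, $x_\omega$ for $\omega\in\Omega$, and $v_r$ for $r\in[qM]$, together with the gate variables introduced below. For an instance $z$, let
$$X(z)=\{\omega\in\Omega:x_\omega\notin z\}.$$
We say that $z$ is *in context $j$* if $s_j$ is the only one of $s_1,\dots,s_t$ missing from $z$.

We next build a monotone circuit whose inputs are the statements "$x_\omega$ is missing" and "$s_j$ is missing." For an instance in context $j$, each bit of $\widehat j$ is a fixed disjunction of inputs of the second kind. For $\omega\in\Omega$, let $R_\omega(w,j)$ say that $w$ is a token with context $j$ and that $\omega\in S(w)$. Identify each line with $[q]$ through its varying coordinate, and define the gate
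$$G_\omega=\bigwedge_{\text{lines }L\ni\omega}D_{R_\omega}\bigl(X(z)\cap L,\ \widehat j\bigr).$$

Give every gate $g$ a variable $x_g$. For the inputs, use $x_\omega$ and $s_j$ themselves. Treat constants as empty conjunctions or disjunctions. The clauses of $\varphi_0$ are as follows.

1. For an OR gate $g$ with inputs $g_1,\dots,g_b$, the clause $x_{g_1}\wedge\dots\wedge x_{g_b}\to x_g$. For an AND gate, the clauses $x_{g_i}\to x_g$ for all $i\le b$.
2. For each $\omega$, the clause $x_{G_\omega}\to x_\omega$.
3. For each $r$, the clauses $v_r\to x_\omega$ for $\omega\in T_r$, and the clause $\bigwedge_{\omega\in T_r}x_\omega\to v_r$.
4. For each $r$, the *switch clause* $s_1\wedge\dots\wedge s_t\to v_r$.

There are $cM$ decoders, each of size $q^{O(1)}$ with an absolute exponent. Hence there is a constant $\alpha$, *independent of $c$*, such that for large $q$ the sentence has at most $q^{c+\alpha}$ clauses and variables.

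Say that $z$ *exposes* a token $w$ if, for some line $L$, the set $X(z)\cap L$ is light and $w\in\mathrm{List}(X(z)\cap L)$. By Lemma 7(a), the exposed tokens can be computed efficiently.

**LEMMA 8.** *(a) For each $j$, one can efficiently construct a model $p_j$ of $\varphi_0$ in context $j$ with $X(p_j)=\emptyset$. From a token $w$ with context $j$, one can efficiently construct a model $p_w$ in context $j$ with $X(p_w)=S(w)$.*

*(b) Let $z$ be a model of $\varphi_0$ in context $j$, and let $\omega\in X(z)$. Then either every line through $\omega$ has more than $q/2$ points in $X(z)$, or $z$ exposes a token $w$ with context $j$ and $\omega\in S(w)$.*

PROOF. For (a), set the input variables as prescribed. Make $x_g$ false exactly when $g$ evaluates to 1, and set the $v_r$ as group 3 requires. This satisfies groups 1, 3 and 4.

For group 2, we need $G_\omega=1$ whenever $x_\omega$ is missing. This is vacuous for $p_j$. For $p_w$ and $\omega\in S(w)$, every line through $\omega$ meets $S(w)$ in a superset of $E(w)$, and $R_\omega(w,j)$ holds. So Lemma 7(b) applies.

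For (b), induction using group 1 shows that a gate whose variable is false in $z$ evaluates to 1. By group 2, we have $G_\omega=1$. If $X(z)$ is light on some line through $\omega$, Lemma 7(b) supplies the token. □

### The adversary

Define an efficiently computable labeling $f$ as follows. Put $f(z)=0$ if $z$ falsifies $\varphi_0$, or if $z$ is in some context and $X(z)$ is dense. Otherwise put $f(z)=1$. In particular, $f(p_j)=f(p_w)=1$.

The adversary answers $\mathrm{MQ}(z)$ with $f(z)$. To answer $\mathrm{EQ}(h)$, it takes the next context $j$ in cyclic order and proceeds as follows.

**Case 1:** $h(p_j)=0$. Return $p_j$.

**Case 2:** $h(p_j)=1$. Use forward chaining to find the least model $z$ of $h$ that contains every $s_{j'}$ with $j'\neq j$. Then $z\subseteq p_j$, so $z$ is in context $j$.

- **i:** If $f(z)=0$, return $z$.
- **ii:** Otherwise $X(z)$ is sparse. Choose $\tau\notin X(z)$, and *issue* a token $w$ by having $(j,\tau)$ signed. Return $p_w$.

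In Case 2.ii, the instance $p_w$ contains every $s_{j'}$ with $j'\ne j$, but omits the variable $x_\tau\in z$. By the choice of $z$, we have $h(p_w)=0$. So in all cases $h$ and $f$ differ on the returned instance.

Each query thus adds one instance, labeled by $f$, to the *transcript*. We must show that these labels agree with a legal target.

For $U\subseteq\Omega$, call $X\subseteq\Omega$ *$U$-supported* if every line through every point of $X\setminus U$ has more than $q/2$ points in $X$.

**LEMMA 9.** *If $|U|\le M/q$, then any union of sparse $U$-supported sets has size at most $2M/q$.*

PROOF. Let $X$ be $U$-supported with $|X|>2M/q$, and put $Y=X\setminus U$. Then $|Y|>|X|/2$. In each direction, $Y$ meets at most $2|X|/q\le4|Y|/q$ lines. The Loomis–Whitney inequality gives $|Y|^{c-1}\le(4|Y|/q)^c$, so $|Y|\ge(q/4)^c=\delta M$. Hence every sparse $U$-supported set has size at most $2M/q$.

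The union of two such sets is $U$-supported and has size at most $4M/q<\delta M$. So it is again a sparse $U$-supported set, and the lemma follows by induction. □

**LEMMA 10.** *Suppose that the adversary has answered at most $Q=tq^{c-2}$ queries, and that every token exposed by an instance of the transcript has been issued. Then all its answers are correct for some target within revision distance $2ct$ of $\varphi_0$.*

PROOF. Let $U_j$ be the union of the boxes of the issued tokens with context $j$. There are at most $q^{c-2}$ such tokens, so $|U_j|\le M/q$.

Let $\mathcal X_j$ consist of the sets $X(z)$ for the models $z$ of $\varphi_0$ in context $j$ that occur in the transcript. These sets are $U_j$-supported by Lemma 8(b). By Lemma 9, the union $Z_j$ of the sparse ones has size at most $2M/q$.

We choose pairwise disjoint sets $F_1,\dots,F_t\subseteq[qM]$ in turn, each of size at most $2c$. At step $j$, call $r$ *available* if it has not been used and $T_r\cap Z_j=\emptyset$. By (T2), at least $qM/2-2ct\ge qM/4$ indices are available.

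Draw $2c$ available indices independently and uniformly. By (T1), a fixed dense set misses all the corresponding $T_r$ with probability at most $(4/q)^{2c}$. Since $Q\le q^{2c-2}$, we have $Q(4/q)^{2c}<1$. So we can choose $F_j$ such that, for every $X\in\mathcal X_j$,
$$X\text{ is sparse}\iff X\cap T_r=\emptyset\text{ for all }r\in F_j.\tag{5}$$

Obtain $\psi$ from $\varphi_0$ by deleting $s_j$ from the $r$th switch clause, for all $j$ and all $r\in F_j$. This takes at most $2ct$ deletions, and at most one in any clause. We check that $\psi(z)=f(z)$ for every $z$ in the transcript.

If $z$ falsifies $\varphi_0$, both values are 0. So let $z$ be a model of $\varphi_0$.

- If no $s_j$ is missing, then all $v_r$ are true, and both values are 1.
- If at least two are missing, then $z$ covers no shortened clause, and both values are 1.
- If $z$ is in context $j$, then $\psi(z)=1$ exactly when $v_r\in z$ for all $r\in F_j$. By group 3 and (5), this holds exactly when $X(z)$ is sparse, that is, when $f(z)=1$. □

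**THEOREM 11.** *Assume that there are one-way functions secure against polynomial-size circuits. For every $\varepsilon>0$ there is a constant $e_0$ such that the following holds. Let $\mathcal A$ be a deterministic polynomial-time algorithm that revises Horn sentences in the deletions-only model using Horn hypotheses. For all sufficiently large $m$ and all $e$ with $e_0\le e\le m$, there are an initial sentence with at most $m$ clauses and variables, and a target within revision distance $e$, on which $\mathcal A$ can be forced to make more than $e\,m^{1-\varepsilon}$ queries.*

PROOF. Choose $c\ge3$ with $(2\alpha+2)/(c+\alpha)<\varepsilon$, and put $e_0=2c$. Let $q$ be the largest power of 2 with $q^{c+\alpha}\le m$, and let $t=\min(\lfloor e/(2c)\rfloor,M)$. Then $2ct\le e$. Since $e\le m$ and $M\le m$, we also have $t\ge eM/(4cm)$. For large $m$, therefore,
$$Q=tq^{c-2}\ \ge\ \frac{e\,q^{2c-2}}{4cm}\ \ge\ \frac{e\,m^{1-(2\alpha+2)/(c+\alpha)}}{c\,4^{c}}\ >\ e\,m^{1-\varepsilon}.$$

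Suppose that the conclusion fails for infinitely many $m$, each with some value of $e$. We construct a forger, with $m$, $e$, $\Gamma$ and the sets $T_r$ built in. Given a verification key, it constructs $\varphi_0$ and runs $\mathcal A$ against the adversary, using its signing oracle to issue tokens. After each answer, it computes the tokens exposed by the new instance. If one of them has not been issued, it outputs that token and stops.

As long as no such token has appeared and at most $Q$ queries have been answered, Lemma 10 shows that the answers are correct for a target within distance $e$. So $\mathcal A$ stays within its polynomial time bound and, not having heard "Correct," asks another query. By supposition, $\mathcal A$ makes fewer than $Q$ queries on every such target. Hence a token that was not issued must appear.

The forger thus succeeds with probability 1. Its size is polynomial in $m$, and so in $\kappa$. This happens for infinitely many $\kappa$, contradicting strong unforgeability. □

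**COROLLARY 12.** *Under the same assumption, for every $\varepsilon>0$ and every function $g$, no such algorithm has query complexity $g(e)\,m^{1-\varepsilon}(\log n)^{O(1)}$ or $m\,e^{1-\varepsilon}(\log n)^{O(1)}$.*

PROOF. We may assume that $\varepsilon<1$. Apply Theorem 11 with $\varepsilon/2$, taking $e=e_0$ for the first bound and $e=m$ for the second. □

## 5. CONCLUSIONS, FUTURE WORK

The bound $O(m^3e)$ of [6] can be replaced by $O(me)$. If one-way functions exist, this is optimal to within a factor $m^\varepsilon$ for deterministic polynomial-time algorithms with Horn hypotheses, throughout the range $e_0(\varepsilon)\le e\le m$.

Several questions remain. We have no matching lower bound when $e$ is much larger than $m$, or when $e$ is very small, as for a single deletion. We have not treated randomized algorithms that may err. It would also be interesting to know whether additions can be handled in polynomial time with Horn hypotheses and $O(me+e\log n)$ queries.

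## 6. REFERENCES

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[2] D. Angluin, M. Frazier, and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9:147–164, 1992.

[3] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.*, 50(2):336–355, 1995.

[4] J. P. Delgrande and P. Peppas. Belief revision in Horn theories. *Artificial Intelligence*, 218:1–22, 2015.

[5] O. Goldreich. *Foundations of Cryptography, Volume II: Basic Applications*. Cambridge University Press, 2004.

[6] J. Goldsmith and R. H. Sloan. More theory revision with queries. In *Proc. 32nd Annu. ACM Sympos. Theory Comput.*, 2000.

[7] J. Goldsmith and R. H. Sloan. New Horn revision algorithms. *Journal of Machine Learning Research*, 6:1919–1938, 2005.

[8] J. Goldsmith, R. H. Sloan, B. Szörényi, and G. Turán. Theory revision with queries: Horn, read-once, and parity formulas. *Artificial Intelligence*, 156(2):139–176, 2004.

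[9] J. Goldsmith, R. H. Sloan, and G. Turán. Theory revision with queries: DNF formulas. *Machine Learning*, 47:257–295, 2002.

[10] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Proc. 8th Annu. Conf. on Comput. Learning Theory*, 1995.

[11] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *J. ACM*, 43(5):840–862, 1996.

[12] R. M. Karp and M. O. Rabin. Efficient randomized pattern-matching algorithms. *IBM J. Res. Dev.*, 31(2):249–260, 1987.

[13] M. J. Kearns and U. V. Vazirani. *An Introduction to Computational Learning Theory*. MIT Press, 1994.

[14] L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.*, 55:961–962, 1949.

[15] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *J. Comput. Syst. Sci.*, 79(1):144–151, 2013.

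[16] J. Rompel. One-way functions are necessary and sufficient for secure signatures. In *Proc. 22nd Annu. ACM Sympos. Theory Comput.*, pages 387–394, 1990.

[17] R. H. Sloan and G. Turán. On theory revision with queries. In *Proc. 12th Annu. Conf. on Comput. Learning Theory*, pages 41–52, 1999.

[18] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proc. 40th Annu. IEEE Sympos. Found. Comput. Sci.*, pages 465–474, 1999.
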